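# On ADMM in Deep Learning: Balanced Orders and Saturation-Induced Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Lin, Yao and Zhou proved that an alternating direction method of multipliers (ADMM) for deep sigmoid nets converges when the weight decay is large and the penalty parameters grow exponentially towards the input layer. Their experiments use one penalty for all layers. We determine which update orders permit this, among all orders that update each layer response once per iteration. Call an order *balanced* if exactly half of the updates of each interior weight matrix fall between the updates of its input and its output.

For a balanced order, ADMM with any positive proximal damping converges from arbitrary initial weights, for every positive weight decay and all fixed penalty ratios, once the penalties are large enough. For a layer-parallel balanced order, a common penalty polynomial in the depth suffices as long as gradients do not explode. For every unbalanced order, we construct a problem of width four whose global minimizers are all unstable, however much the penalties are scaled up. The instability comes from two saturated neurons. With two or more hidden layers, it affects every order that updates each block once, including the original one.

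## 1. Introduction

Deep nets are usually trained by gradient methods, which slow down when sigmoid neurons saturate. ADMM offers another route. It treats the layer responses as variables, imposes the forward pass through constraints, and updates one block of variables at a time.

Zeng et al. (2021) gave a convergence theory for an ADMM that keeps every nonlinear constraint. For $N$ layers of width $d$ and $n$ normalized samples, their theorem requires the weight decay $\lambda$ and the penalties $\beta_i$ to satisfy

$$
\lambda\gtrsim N^{\frac{N-3}{2}}(nd)^{\frac N2-\frac14},\qquad \beta_{N-1}\ge16\beta_N\ge 56,\qquad \beta_i\gtrsim\beta_{N-1}(Nnd)^{\frac{N-1-i}{2}}.
$$

Their experiments use a small $\lambda$ and $\beta_1=\dots=\beta_N$. The algorithm updates the weights backward and then the responses forward, an order which the authors describe as a technical requirement of the proof. This suggests the following question.

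> *For which update orders can one sufficiently large penalty parameter serve all layers?*

Our contributions are threefold.

- **Methodology.** We introduce balanced orders. The original order becomes balanced after $N-2$ extra weight updates, and no smaller number suffices.
- **Convergence.** For balanced orders we prove global convergence with damping, and stability of regular strict minimizers with or without it (Theorem 1). No lower bound on $\lambda>0$ and no grading of the penalties is needed. Theorem 2 bounds the common penalty.
- **Instability.** Every unbalanced order fails on some problem, with or without damping (Theorem 3). No penalty ratios fixed independently of the data can prevent this.

Section 2 presents the algorithm and the results. Section 3 discusses related work and the ideas of the proofs. The proofs are in the appendices.

**Notations.** We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of variables and for the operator norm of linear maps acting on them. The spectral norm and the largest absolute entry of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_{\max}$. The entrywise product is $\odot$.

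## 2. Balanced ADMM for Deep Sigmoid Nets

### 2.1 Training model and sub-problems

Let $\sigma(t)=1/(1+e^{-t})$, $N\ge2$, $X\in\mathbb R^{d_0\times n}$, $Y\in\mathbb R^{d_N\times n}$ and $\lambda>0$. We minimize

$$
F(\mathcal W)=\tfrac12\|\Phi(X,\mathcal W)-Y\|^2+\tfrac\lambda2\|\mathcal W\|^2,\qquad \Phi(X,\mathcal W)=W_N\sigma(W_{N-1}\cdots\sigma(W_1X)).
\tag{1}
$$

Put $V_0=X$, $\sigma_i=\sigma$ for $i<N$, $\sigma_N=\mathrm{id}$, and $S_i=\sigma_i'(W_iV_{i-1})$. The augmented Lagrangian is

$$
\mathcal L=f+\sum_{i=1}^N\Big(\langle\Lambda_i,\sigma_i(W_iV_{i-1})-V_i\rangle+\tfrac{\beta_i}2\|\sigma_i(W_iV_{i-1})-V_i\|^2\Big),
$$

where $f=\frac12\|V_N-Y\|^2+\frac\lambda2\|\mathcal W\|^2$. Its stationary points $\mathcal Q=(\mathcal W,\mathcal V,\Lambda)$ are the Karush–Kuhn–Tucker (KKT) points. They correspond one-to-one to the stationary points of $F$: the responses come from the forward pass, and

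$$
\Lambda_N=V_N-Y,\qquad \Lambda_{i-1}=W_i^T(S_i\odot\Lambda_i).
\tag{2}
$$

Set $\eta_i=\frac5{16}+\frac14\|V_i-\Lambda_i/\beta_i\|_{\max}$ for $i<N$, and $\eta_N=1$. The block updates, evaluated at the current variables, are

$$
\begin{aligned}
W_i&\leftarrow W_i-\nabla_{W_i}\mathcal L\,\big[(\lambda+\delta\beta_i)I+\beta_i\eta_iV_{i-1}V_{i-1}^T\big]^{-1},\\
V_i&\leftarrow V_i-\big[\beta_iI+\beta_{i+1}\eta_{i+1}W_{i+1}^TW_{i+1}\big]^{-1}\nabla_{V_i}\mathcal L\qquad(i<N),\\
V_N&\leftarrow V_N-[1+\beta_N]^{-1}\nabla_{V_N}\mathcal L .
\end{aligned}
\tag{3}
$$

For $\delta=0$ these are exactly the solutions of the sub-problems of Zeng et al., including their local linear approximation. A *damping* $\delta>0$ adds the proximal term $\frac{\delta\beta_i}2\|W_i-W_i^{\rm old}\|^2$.

We write $\beta_i=\rho b_i$, with a fixed positive *profile* $b$ and a *scale* $\rho$. A common penalty corresponds to $b=(1,\dots,1)$.

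### 2.2 Update orders

An *order* is a finite list in which each $V_i$ occurs once and each $W_i$ occurs at least once.

**Algorithm 1.** Given $\mathcal W^0$, compute $\mathcal V^0$ by the forward pass and set $\Lambda^0=0$. In each iteration, apply (3) along the list, and then set $\Lambda_i\leftarrow\Lambda_i+\beta_i(\sigma_i(W_iV_{i-1})-V_i)$ for all $i$.

Repeat the list periodically. For $i\ge2$, let $\alpha_i$ count the updates of $W_i$ between an update of $V_{i-1}$ and the next update of $V_i$. Let $\alpha_i'$ count those between an update of $V_i$ and the next update of $V_{i-1}$.

**Definition.** An order is *balanced* if $\alpha_i=\alpha_i'$ for $2\le i\le N-1$.

The original order $W_N,\dots,W_1,V_1,\dots,V_N$ has $(\alpha_i,\alpha_i')=(0,1)$. It is balanced by refreshing the interior weights on the forward pass:

$$
W_N,\dots,W_1,\quad V_1,\ W_2,V_2,\ \dots,\ W_{N-1},V_{N-1},\ V_N.
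\tag{4}
$$

Another balanced order has four stages, each parallel across layers:

$$
\{W_i\}_{\text{all }i},\qquad\{V_i\}_{i\text{ odd}},\qquad\{W_i\}_{\text{all }i},\qquad\{V_i\}_{i\text{ even}}.
\tag{5}
$$

### 2.3 Convergence for balanced orders

Call a minimizer of $F$ *regular* if its matrices $V_0,\dots,V_{N-1}$ have full row rank. Call it *attracting* if its KKT point is an asymptotically stable fixed point of the iteration.

**Theorem 1.** *Let the order be balanced. Let the data, the widths, the profile and $\lambda>0$ be arbitrary.*

*(a) Let $\delta>0$. For every $\mathcal W^0$ there is $\rho_0$ such that, for all $\rho\ge\rho_0$, the sequence $\mathcal Q^k$ converges to a KKT point and $\frac1K\sum_{k=1}^K\|\nabla\mathcal L(\mathcal Q^k)\|^2=O(1/K)$.*

*(b) Let $\delta\ge0$. Every strict local minimizer, assumed regular if $\delta=0$, is attracting for all sufficiently large $\rho$.*

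To bound the penalty, define

$$
\operatorname{amp}(\mathcal W)=\max_{\mathcal I}\prod_{i\in \mathcal I}\frac{\|W_i\|_2}{4},
$$

where $\mathcal I$ ranges over the intervals in $\{2,\dots,N-1\}$, including the empty one. This is the usual bound on gradient explosion across hidden layers. It equals one if all interior weights have spectral norm at most four.

**Theorem 2.** *Use the order (5), a damping $\delta>0$ and a common penalty $\beta$. Put*

$$
\Theta=N+n+\max_id_i+\|X\|+F(\mathcal W^0)+\lambda+\lambda^{-1}+\delta+\delta^{-1}.
$$

*There is an absolute constant $c_0$ with the following property. If $\kappa\ge1$ and $\beta\ge(\kappa\Theta)^{c_0}$, then either some iterate has $\operatorname{amp}(\mathcal W^k)>\kappa$, or $\mathcal Q^k$ converges to a KKT point and*

$$
\sum_{k\ge0}\|\nabla\mathcal L(\mathcal Q^k)\|^2\le(\kappa\Theta)^{c_0}\beta .
$$

*The first alternative is impossible if $\kappa\ge\exp\big((F(\mathcal W^0)+2)/(16e\lambda)\big)$.*

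### 2.4 Instability for unbalanced orders

Call a minimizer *unstable* if its KKT point has a neighborhood that the iteration leaves from Lebesgue-almost every starting state in it.

**Theorem 3.** *Fix an unbalanced order, a profile and $\delta\ge0$. There are data with $d_0=\dots=d_N=4$, and a number $\lambda_0>0$, such that the following hold for all $0<\lambda<\lambda_0$ and all $\rho\ge1$.*

*(a) The data can be fitted exactly. Every global minimizer of $F$ is regular and has a positive definite Hessian.*

*(b) Every global minimizer is unstable. The derivative of the iteration there has an eigenvalue of modulus greater than one.*

*(c) Suppose that independent random vectors with densities, however small, are added to the state after the iterations. Then the probability of converging to the KKT point of a global minimizer is zero.*

Theorems 1(b) and 3 give the classification.

**Corollary 4.** *For any fixed profile and $\delta\ge0$, the following are equivalent.*

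1. *The order is balanced.*
2. *In every problem, every regular strict local minimizer is attracting for all large $\rho$.*
3. *In every problem, every regular strict local minimizer is attracting for some $\rho\ge1$.*

*In particular, every order works with one hidden layer. With two or more, none of the $(2N)!$ orders that update each block once works.*

**Remark 1: The cost of balance.** A balanced order updates each interior weight a positive even number of times. It therefore has at least $3N-2$ block updates, a number attained by (4).

**Remark 2: Scope.** We do not claim global convergence for $\delta=0$, or that $\beta=1$ suffices for balanced orders. Theorem 3 does not exclude convergence to non-optimal KKT points, or convergence of exceptional unperturbed trajectories. The unstable eigenvalue that we construct is very close to the unit circle. Thus the theorem is compatible with the finite-horizon experiments of Zeng et al.

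## 3. Related Work and Discussions

### 3.1 ADMM for deep nets

The closest result is that of Zeng et al. (2021); Xu, Bao and Xing (2022) studied rates under its hypotheses. Taylor et al. (2016), Wang, Yu, Chen and Zhao (2019), and Xu, Li and Xing (2023) replace the activation constraints by penalties, and so solve relaxed problems.

Much of nonconvex ADMM theory needs a final block that controls all the multipliers (Wang, Yin and Zeng, 2019; Gao et al., 2020). No single layer does so here. Zhang and Luo (2020) avoid such a block for linear constraints by smoothing and a small dual step. To our knowledge, Theorem 1 is the first convergence result for a layerwise ADMM that keeps all the constraints, takes full dual steps and uses a common penalty.

### 3.2 Multi-block ADMM and symmetry

Chen et al. (2016) showed that three-block ADMM can diverge; see Xu and Wang (2026) for a recent example with an identity block. Our example has to be realized within the constraints of a sigmoid net, at a nondegenerate global minimizer. It also differs from the known instability of strict saddles (Lee et al., 2019; Li, Zhu and Li, 2026).

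Symmetrization is a known remedy in convex problems, through symmetric Gauss–Seidel sweeps (Li, Sun and Toh, 2016) or random permutations (Sun et al., 2020). Wang, Yu, Chen and Zhao (2019) use a backward and forward sweep for their relaxed model. Corollary 4 identifies exactly how much symmetry the constrained model needs within our class of orders.

### 3.3 Main ideas of the proofs

For large $\rho$, the constraint violations follow an almost linear recursion. Its eigenvalues $\zeta$ solve

$$
\zeta^2-2\tau\zeta+\tau=0,
\tag{6}
$$

where $\tau$ is an eigenvalue of a *sweep matrix*. An equivalent relation appears in Sun et al. (2020). If $\tau\in[0,1)$, then $|\zeta|=\sqrt\tau<1$. Near $\tau=1$, however,

$$
\zeta=1\pm\mathrm i\sqrt{1-\tau}+O(|1-\tau|),
$$

so even a small complex phase in $1-\tau$ causes instability. Saturation brings $\tau$ close to one, and imbalance supplies the phase.

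For balanced orders, a rescaling in the spirit of Young's (1954) consistent orderings shows that $\tau$ is real. We then add a quadratic Lyapunov function of the recursion to $\mathcal L$. This combines the idea of an exact augmented Lagrangian (Di Pillo and Grippo, 1979) with the analysis of slowly varying systems (Desoer, 1970).

## Appendix A. Preliminaries

### A.1 Scaled form of the iteration

Write $\theta=(\mathcal W,\mathcal V)$, $\epsilon=1/\rho$, and

$$
c_i(\theta)=\sqrt{b_i}\,(\sigma_i(W_iV_{i-1})-V_i),\qquad u_i=\epsilon\Lambda_i/\sqrt{b_i},\qquad A=Dc(\theta).
$$

Then

$$
\ell:=\epsilon\mathcal L=\epsilon f+\langle u,c\rangle+\tfrac12\|c\|^2,\qquad g:=\nabla_\theta\ell=\epsilon\nabla f+A^T(u+c),
$$

and the multiplier step is $u\leftarrow u+c$. The derivative $A_{\mathcal V}$ of $c$ in the responses is block triangular and invertible. Hence $A$ is surjective.

Consecutive blocks that share no constraint can be updated simultaneously. Divide the order into $p$ such *stages*, with $p=4$ for (5). Stage $j$ is $\theta\leftarrow\theta-G_jg$. Here $H_j$ is the operator given by the brackets in (3), divided by $\rho$, and $G_j$ is $H_j^{-1}$ extended by zero. The operator $H_j$ is locally Lipschitz in $(\theta,u,\epsilon)$, including at $\epsilon=0$. Let $A_j$ be the restriction of $A$ to the variables of stage $j$.

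**Lemma 5.** *We have $H_j\succeq A_j^TA_j$. A stage with displacement $\Delta_j$ lowers $\ell$ by at least $\frac12\langle\Delta_j,H_j\Delta_j\rangle$.*

*Proof.* The first claim follows from $\eta_i\ge\sup(\sigma_i')^2$. The second is the majorization of Zeng et al. The second derivative of $\frac12(\sigma(t)-a)^2$ is at most $\frac1{16}+\frac14(1+|a|)$. Taking for $a$ the entries of $V_i-\Lambda_i/\beta_i$ shows that $H_j$ bounds the Hessian of $\ell$ in the updated variables along the whole step. The step minimizes the resulting quadratic upper bound. ∎

### A.2 The sweep matrix

Freeze $\theta$ and put $\bar G_j=G_j(\theta,0,0)$, assuming that the inverses exist. Define

$$
T_j=I-A\bar G_jA^T,\qquad T=T_p\cdots T_1,
$$

$$
G=\sum_{j=1}^p\bar G_j(I-A^TA\bar G_{j-1})\cdots(I-A^TA\bar G_1),\qquad 
B=\begin{pmatrix}I&-I\\ I-T&2T-I\end{pmatrix}.
$$

Lemma 5 gives $0\preceq T_j\preceq I$. Since $(I-A^TA\bar G_j)A^T=A^TT_j$, telescoping gives

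$$
AGA^T=I-T.
\tag{7}
$$

Triangularizing $T$ shows that the eigenvalues of $B$ are the roots of (6), with $\tau$ ranging over the eigenvalues of $T$.

The constraint space has one component for each layer. Denote the factors belonging to the single blocks $W_i$ and $V_i$ by $D_i$ and $Q_i$. The factor $D_i$ acts only on component $i$, by

$$
e\mapsto e-S_i\odot\Big((S_i\odot e)\,V_{i-1}^T(\delta I+\eta_iV_{i-1}V_{i-1}^T)^{-1}V_{i-1}\Big).
\tag{8}
$$

The factor $Q_{i-1}$ acts only on components $i-1$ and $i$, and on each sample separately. For one sample, with $S_i$ read as a diagonal matrix,

$$
Q_{i-1}=I-Z\,(b_{i-1}I+b_i\eta_iW_i^TW_i)^{-1}Z^T,\qquad Z=\begin{pmatrix}-\sqrt{b_{i-1}}\,I\\ \sqrt{b_i}\,S_iW_i\end{pmatrix}.
\tag{9}
$$

Finally, $Q_N$ sets component $N$ to zero.

**Lemma 6 (Real spectrum).** *For a balanced order, all eigenvalues of $T$ lie in $[0,1)$. Hence $B$ has spectral radius less than one.*

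*Proof.* Let $Te=\tau e$ with $\tau\ne0$, and follow $e$ through the sweep. Let $(y_i,v_{i+1})$ and $(y_i',v_{i+1}')$ be the components $(i,i+1)$ just before and just after $Q_i$. For $Q_N$ there is only the pair $y_N$, $y_N'=0$. Let $o_i=0$ if $V_{i-1}$ precedes $V_i$ in the list, and $o_i=1$ otherwise. Let $\alpha_1$ be the number of occurrences of $W_1$. Besides the relations defining the outputs of the $Q_i$, we have

$$
\tau y_1=D_1^{\alpha_1}y_1',\qquad \tau^{o_i}y_i=D_i^{\alpha_i}v_i',\qquad \tau^{1-o_i}v_i=D_i^{\alpha_i'}y_i'\quad(2\le i\le N).
\tag{10}
$$

Conversely, take a solution of this system. Define $\tau e_i$ as the last output in component $i$, multiplied by the factors $D_i$ that follow it in the list. Sweeping $e$ then reproduces the solution and gives $Te=\tau e$. Thus $\tau$ is an eigenvalue exactly when the system has a nonzero solution.

Multiplying all vectors attached to $Q_i$ by $\tau^{k_i}$ replaces $o_i$ by $o_i-k_i+k_{i-1}$. So solvability does not depend on the $o_i$. Nor does it depend on $\alpha_N,\alpha_N'$, because $v_N=0$ and $y_N$ occurs in only one equation.

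For a balanced order, $T$ therefore has the same nonzero eigenvalues as

$$
Q_{\rm even}\,(\hat DQ_{\rm odd}\hat D),\qquad \hat D=D_1^{\alpha_1/2}\prod_{i=2}^{N-1}D_i^{\alpha_i},
$$

where $Q_{\rm even}$ and $Q_{\rm odd}$ are the products of the commuting $Q_i$ of each parity. This is a product of two positive semidefinite contractions, so its eigenvalues lie in $[0,1]$.

If $Te=e$, then no factor decreases the norm, so every factor fixes $e$. This gives $A^Te=0$, and hence $e=0$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Sufficient descent lemma

Fix $r\in(0,1]$, $F_1\ge0$, and a connected component $\mathcal K$ of the compact set

$$
\{\theta:\ f(\theta)\le F_1+r,\ \|c(\theta)\|\le r\}.
\tag{11}
$$

Let $M\ge2+F_1+1/r$, and assume the following for each $\theta\in\mathcal K$.

- **(H1)** The maps $\nabla f,A,H_j,G_j$ are bounded by $M$ and $M$-Lipschitz on $\{\|\theta'-\theta\|\le r,\ \|u\|\le1,\ 0\le\epsilon\le1\}$.
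- **(H2)** $\|(I-T)^{-1}\|\le M$ and $\sum_{k\ge0}\|B^k\|^2\le M$.

In this subsection, $C$, $C_1$ and the implied constants are bounded by powers of $M$ whose exponents depend only on $p$. Define

$$
w=AGg,\qquad z=(c,w),\qquad P=\sum_{k\ge0}(B^k)^TB^k,\qquad E=\ell+C_1\langle z,Pz\rangle,
$$

and $\xi=\|g\|+\|c\|$. Note that $I\preceq P\preceq MI$, $B^TPB=P-I$ and $z=O(\xi)$. A superscript $+$ denotes the value after one iteration.

**Lemma 7 (Sufficient descent).** *There are $C_1$ and $C$ such that, if $\epsilon\le1/C$, $\theta\in\mathcal K$ and $E\le\epsilon F_1$, then $\theta^+\in\mathcal K$, $\|u\|\le1$, $E\ge-\epsilon^2$, and*

$$
\|\theta^+-\theta\|+\|u^+-u\|\le C\xi,\qquad E^+\le E-\xi^2/C.
$$

*Proof.* **Step 1: Bounds.** By (7),
$$(I-T)(u+c)=w-\epsilon AG\nabla f.$$
Hence $u=O(\|z\|+\epsilon)$, and for $C_1$ large enough

$$
E\ge\epsilon f-\|u\|\|c\|+C_1\|z\|^2\ge\epsilon f+\|z\|^2-\epsilon^2 .
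$$

It follows that $f\le F_1+\epsilon$, that $\nu:=\epsilon+\|u\|+\|c\|=O(\sqrt\epsilon)$, and that $g=O(\nu)$.

**Step 2: The linear recursion.** For $\theta'-\theta=O(\nu)$, (H1) gives

$$
g(\theta',u)=g+A^TA(\theta'-\theta)+O(\nu\|\theta'-\theta\|),\qquad G_j(\theta',u,\epsilon)=\bar G_j+O(\nu).
$$

By induction over the stages, each $\Delta_j$ is $O(\|g\|)$ and

$$
\theta^+-\theta=-Gg+O(\nu\|g\|).
$$

For small $\epsilon$ the segment $[\theta,\theta^+]$ lies in the set (11), so $\theta^+\in\mathcal K$. Moreover,

$$
\begin{aligned}
c^+&=c-w+O(\nu\|g\|),\\
g^+&=\epsilon\nabla f(\theta^+)+A(\theta^+)^T(u+2c^+)=g+A^T(2c^+-c)+O(\nu\|g\|).
\end{aligned}
$$

In particular $u^+-u=c^+=O(\xi)$. Since $AG$ is Lipschitz and $g^+=O(\nu)$, identity (7) gives $w^+=w+(I-T)(c-2w)+O(\nu\|g\|)$. That is,

$$
z^+=Bz+O(\nu\|g\|).
\tag{12}
$$

**Step 3: Descent.** Every block is updated in some stage $j$. At that moment its partial gradient is $O(\|\Delta_j\|)$, and it differs from the initial one by $O(\sum_{l<j}\|\Delta_l\|)$. Hence $\|g\|^2\le C\sum_j\|\Delta_j\|^2$. The multiplier step raises $\ell$ by $\|c^+\|^2$. Lemma 5 and (12) now give

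$$
\ell^+\le\ell-\|g\|^2/C+C\|z\|^2+C\nu\xi^2 .
$$

The difference $U=P^+-P$ solves
$$U-(B^+)^TUB^+=(B^+)^TPB^+-B^TPB.$$
The right side is $O(\nu)$, so (H2) at $\theta^+$ gives $U=O(\nu)$. With (12), we get

$$
\langle z^+,P^+z^+\rangle\le\langle z,Pz\rangle-\|z\|^2+C\nu\xi^2 .
$$

The constants in these two inequalities do not depend on $C_1$. Choose $C_1\ge C+1$, add $C_1$ times the second to the first, and take $\epsilon$ small. ∎

Condition (H2) at $\theta^+$ was needed only in Step 3, after we had shown $\theta^+\in\mathcal K$.

**Lemma 8.** *A trajectory that starts under the hypotheses of Lemma 7 converges to a KKT point with $\theta\in\mathcal K$, and $\sum_k\xi_k^2\le C\epsilon$.*

*Proof.* Lemma 7 applies at every iteration. So the trajectory is bounded, $E_k$ decreases to a limit $E_\infty$, and the sum is bounded as claimed. Since $\nabla\ell=(g,c)$ and $E-\ell=O(\xi^2)$, every accumulation point is stationary for $\ell$, with value $E_\infty$.

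The rest is the standard argument of Absil et al. (2005). The inequality of Łojasiewicz (1963) states that an analytic function $\ell$ satisfies $|\ell-\ell(q)|^\gamma\le C'\|\nabla\ell\|$ near any point $q$, for some $\gamma\in[\frac12,1)$ and some $C'$. Cover the accumulation points by finitely many such neighborhoods. For large $k$ we obtain $(E_k-E_\infty)^\gamma\le C''\xi_k$. Concavity and Lemma 7 give

$$
(E_k-E_\infty)^{1-\gamma}-(E_{k+1}-E_\infty)^{1-\gamma}\ge\xi_k/C''' .
$$

This also holds if $E_k=E_\infty$, since then $\xi_k=0$. Hence $\sum_k\xi_k<\infty$, and the trajectory has finite length. ∎

### B.2 Proof of Theorem 1

**(a)** Take $r=1$, $F_1=F(\mathcal W^0)+1$, and the component $\mathcal K$ containing $\theta^0$. Since $\delta>0$, (H1) holds for some $M$ independent of $\rho$. So does (H2), by Lemma 6, continuity and compactness.

Initially $c=u=0$ and $g=O(\epsilon)$. Thus $E=\epsilon F(\mathcal W^0)+O(\epsilon^2)\le\epsilon F_1$ for large $\rho$, and Lemma 8 applies. As $\nabla_\theta\mathcal L=\rho g$ and $\nabla_{\Lambda_i}\mathcal L=c_i/\sqrt{b_i}$, it also gives

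$$
\sum_k\|\nabla\mathcal L(\mathcal Q^k)\|^2=O(\rho).
\tag{13}
$$

**(b)** Let $q^*=(\theta^*,u^*)$ be the KKT point. By the Łojasiewicz inequality, a strict local minimizer of $F$ is an isolated stationary point. Choose a closed ball around $\theta^*$ in which $\theta^*$ is the only feasible point with $f\le f(\theta^*)$, and the only primal part of a KKT point. Take it so small that all $H_j$ are invertible on a neighborhood of it, also for $\epsilon=0$.

Put $F_1=f(\theta^*)+r$. For small $r$, the set (11) misses the boundary of the ball. Its component $\mathcal K$ containing $\theta^*$ then lies inside the ball, and (H1) and (H2) hold as before.

Fix a large $\rho$. Since $E(q^*)=\epsilon f(\theta^*)<\epsilon F_1$, Lemma 8 shows that all states $q$ near $q^*$ converge to $q^*$. For such $q\ne q^*$ we get
$$E(q)\ge E(q^*)+\xi(q)^2/C>E(q^*).$$
Thus $E$ is a continuous Lyapunov function with a strict local minimum at $q^*$. The iteration is continuous, so $q^*$ is asymptotically stable. ∎

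### B.3 Proof of Theorem 2

Take $r$, $F_1$ and $\mathcal K$ as in part (a) above. Within distance one of $\mathcal K$, the norms of $\mathcal W$, $V_0,\dots,V_{N-1}$ and $V_N-Y$ are at most $\Theta^{O(1)}$, and $H_j\succeq\min(1,\delta)I$. So (H1) holds with $M=\Theta^{O(1)}$. We verify (H2), with $M=(\kappa\Theta)^{O(1)}$, at the points of $\mathcal K$ where $\operatorname{amp}(\mathcal W)\le\kappa$.

Write $A_{\mathcal V}=-(I-U)$, where $U$ is block subdiagonal. Its blocks have norms at most $\|W_i\|_2/4$, except the last, whose norm is at most $\|W_N\|_2$. The finite Neumann series gives

$$
\|A_{\mathcal V}^{-1}\|\le N\kappa\max(1,\|W_N\|_2).
$$

For a vector $e=e_0$, put $e_j=T_je_{j-1}$ and $\Delta^2=\|e\|^2-\|Te\|^2$. From $I-T_j^2\succeq I-T_j\succeq(I-T_j)^2$ we get

$$
\|e_j-e_{j-1}\|\le\Delta,\qquad \|A_j^Te_{j-1}\|\le\|H_j\|^{1/2}\Delta .
$$

Hence $\|A_{\mathcal V}^Te\|\le\Theta^{O(1)}\Delta$. It follows that $\|T\|\le1-a$ with $a=(\kappa\Theta)^{-O(1)}$, and $\|(I-T)^{-1}\|\le1/a$.

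For the order (5) we have $T_1=T_3$. So $T=T_4\Sigma_0$, where $\Sigma_0=T_1T_2T_1$ is a positive semidefinite contraction. The symmetric matrix $\Sigma=T_4^{1/2}\Sigma_0T_4^{1/2}$ has spectrum in $[0,1-a]$, and every polynomial $\pi$ satisfies

$$
T\pi(T)=T_4^{1/2}\,\pi(\Sigma)\,T_4^{1/2}\Sigma_0.
\tag{14}
$$

Let $B_\tau$ be the $2\times2$ matrix obtained from $B$ by replacing $T$ with $\tau\in[0,1]$. Its Frobenius norm is at most $2$, and $B_\tau^2=\tau(2B_\tau-I)$. Its Schur form gives $\|B_\tau^k\|\le3k\tau^{(k-1)/2}$ for $k\ge1$. Applying (14) to the entries of $B^{k+2}$ yields

$$
\|B^{k+2}\|\le15k(1-a)^{(k-1)/2}.
$$

So $\sum_k\|B^k\|^2=O(a^{-3})$, which proves (H2).

If no iterate has $\operatorname{amp}>\kappa$, the proof of Theorem 1(a) applies with $p=4$ and this $M$. Then (13) gives the stated bound. Otherwise, the first iterate with $\operatorname{amp}>\kappa$ still lies in $\mathcal K$, by the remark after Lemma 7. On $\mathcal K$, the inequality of arithmetic and geometric means bounds a product of $l$ factors $\|W_i\|_2/4$ by

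$$
\Big(\frac{\|\mathcal W\|^2}{16l}\Big)^{l/2}\le\exp\frac{\|\mathcal W\|^2}{32e}\le\exp\frac{F(\mathcal W^0)+2}{16e\lambda}.
$$

This proves the last assertion. ∎

## Appendix C. Proof of Theorem 3

We first reduce instability to a statement about matrices. We then construct an unstable network for one sample, and finally choose data that force the minimizers to be close to this network.

### C.1 Linearization

Let $\mathcal J(\theta,u,\epsilon,\lambda)$ be the linear map on $(\dot\theta,\dot u)$ that applies

$$
\dot\theta\leftarrow\dot\theta-G_j\big(\nabla_\theta^2\ell\,\dot\theta+A^T\dot u\big)\quad(j=1,\dots,p),\qquad\text{then}\qquad\dot u\leftarrow\dot u+A\dot\theta .
$$

It is continuous in all its arguments, including at $\epsilon=0$ and $\lambda=0$, wherever $V_0,\dots,V_{N-1}$ have full row rank.

**Lemma 9.** *At a KKT point $q^*$, the map $\mathcal J$ is the derivative of the iteration. If its spectral radius exceeds one, then $q^*$ is unstable, and the perturbed iteration of Theorem 3(c) converges to $q^*$ with probability zero.*

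*Proof.* Each $G_j$ is locally Lipschitz, while $g$ is smooth and vanishes at $q^*$. Hence the iteration $\mathcal A$ satisfies

$$
\mathcal A(q)-\mathcal A(q')=\mathcal J(q-q')+o(\|q-q'\|)\qquad(q,q'\to q^*).
$$

We use the standard cone argument. Split the state space into the spectral subspaces $\mathcal U$ for $|\zeta|>1$ and $\mathcal S$ for $|\zeta|\le1$. In suitable norms, $\mathcal J$ expands $\mathcal U$ by at least $a$ and $\mathcal S$ by at most $a'$, where $1<a'<a$.

Suppose that two orbits remain in a sufficiently small closed ball around $q^*$ and initially differ by a nonzero vector of $\mathcal U$. Their difference stays in the cone where the $\mathcal U$-part dominates. It therefore grows geometrically, which is impossible. So the closed set of states whose orbits remain in the ball meets each translate of $\mathcal U$ at most once. By Fubini's theorem it is null.

The same argument applies when a common sequence of perturbations is added to both orbits. Conditioning on all perturbations except the $k$-th shows that remaining in the ball from time $k$ onward has probability zero. Take the union over $k$. ∎

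Now let $c=u=0$, $\lambda=0$ and $\epsilon\in[0,1]$. Append a component $N+1$ to the constraint space, and put

$$
\tilde A\dot\theta=(A\dot\theta,\sqrt\epsilon\,\dot V_N),\qquad\iota v=(v,0).
$$

Then $\nabla_\theta^2\ell=\tilde A^T\tilde A$, and stage $j$ multiplies $\tilde A\dot\theta+\iota\dot u$ by $I-\tilde AG_j\tilde A^T$. These factors are given by (8) and (9), except that $Q_N$ becomes an orthogonal projection acting on components $N$ and $N+1$, sample by sample. Let $\tilde T$ be their product. In the variables $(y,v)=(\tilde A\dot\theta,\dot u)$, the map $\mathcal J$ induces

$$
\mathcal R(y,v)=\big(\tilde T(y+\iota v)-\iota v,\ \ \iota^T\tilde T(y+\iota v)\big).
\tag{15}
$$

*Every eigenvalue $\zeta\ne1$ of $\mathcal R$ is an eigenvalue of $\mathcal J$.* Indeed, an eigenvector satisfies $(\zeta-1)y=(\tilde T-I)(y+\iota v)$, so $y$ lies in the range of $\tilde A$. On the subspace of such pairs $(y,v)$, the map $\mathcal R$ is a quotient of $\mathcal J$.

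### C.2 Two saturated neurons

From now on all widths are four. For weights $\mathcal W$ and one input $x_0$, let $\mathcal R^1$ be the map (15), with two changes. First, (8) is replaced by $D_i=I-S_i^2/\eta_i$. Second, $\eta_1,\dots,\eta_{N-1}$ are free parameters in $[\frac5{16},\frac9{16}]$. All factors remain positive semidefinite contractions.

**Lemma 10.** *For an unbalanced order there are $x_0\ne0$ and a nonempty open set $\mathcal O$ of invertible weights such that $\mathcal R^1$ has spectral radius greater than one for all $\mathcal W\in\mathcal O$, all these $\eta$, and all $\epsilon\in[0,1]$.*

*Proof.* Choose $2\le m\le N-1$ with $\alpha:=\alpha_m\ne\alpha':=\alpha_m'$. Identify $\mathbb R^4$ with $\mathbb C^2$ through $y\mapsto(y_1+\mathrm iy_2,\,y_3+\mathrm iy_4)$. For a large number $R$, put $\omega=\sigma'(R)$ and $s=\sigma'(1)$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the complex lines spanned by $(R,1)$ and $(1,\mathrm i\omega)$. For $t>2R$, set

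$$
W_m=t\Pi_1,\qquad W_{m+1}=t\Pi_2 .
$$

Fix $x_0\neq0$. Choose the other weights invertible and such that $V_{m-1}=t^{-1}(R,R,1,1)^T$. This only requires $W_{m-1}$ to map one nonzero vector to another. Then $W_mV_{m-1}=(R,R,1,1)^T$. So the first two neurons of layer $m$ are saturated, and $S_m=\operatorname{diag}(\omega,s)$ on $\mathbb C^2$.

If $W_i=t\Pi$ for an orthogonal projection $\Pi$, then (9) gives

$$
Q_{i-1}=\operatorname{diag}\big(\Pi,\ I-S_i\Pi S_i/\eta_i\big)+O(1/t).
$$

Hence component $m$ decouples from the others as $t\to\infty$. With $\eta=\eta_m$, the three factors acting on it become

$$
Q_{m-1}=I-\varphi\varphi^*,\qquad D_m=\operatorname{diag}(\mu_1,\mu_2),\qquad Q_m=\psi\psi^*,
$$

where

$$
\varphi=\frac{(\omega R,\,s)}{\sqrt{\eta(1+R^2)}},\qquad \psi=\frac{(1,\,\mathrm i\omega)}{\sqrt{1+\omega^2}},\qquad \mu_1=1-\frac{\omega^2}\eta,\qquad\mu_2=1-\frac{s^2}\eta .
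$$

Their product along the order is a cyclic rotation of $Q_mD_m^\alpha Q_{m-1}D_m^{\alpha'}$. It therefore has the eigenvalue $\tau=\psi^*D_m^\alpha Q_{m-1}D_m^{\alpha'}\psi$, that is,

$$
\tau=\frac{\mu_1^{\alpha+\alpha'}+\omega^2\mu_2^{\alpha+\alpha'}}{1+\omega^2}
-\frac{\omega^2\,(R\mu_1^{\alpha}-\mathrm is\mu_2^{\alpha})(R\mu_1^{\alpha'}+\mathrm is\mu_2^{\alpha'})}{\eta(1+R^2)(1+\omega^2)} .
$$

As $R\to\infty$, we have $\mu_1\to1$, while $\mu_2$ stays in a compact subset of $(0,1)$. Since $\alpha\ne\alpha'$, it follows uniformly in $\eta$ that $|\tau-1|=O(\omega^2)$ and

$$
|\operatorname{Im}\tau|=\frac{\omega^2Rs\,\big|\mu_1^\alpha\mu_2^{\alpha'}-\mu_1^{\alpha'}\mu_2^\alpha\big|}{\eta(1+R^2)(1+\omega^2)}\gtrsim\frac{\omega^2}R .
$$

On the corresponding eigendirection, (15) acts by $\begin{pmatrix}\tau&\tau-1\\ \tau&\tau\end{pmatrix}$, whose eigenvalues are $\tau\pm\sqrt{\tau^2-\tau}$. Now $\tau^2-\tau=\tau-1+O(\omega^4)$, and every complex $v\ne0$ satisfies $|\operatorname{Re}\sqrt v|\ge|\operatorname{Im}v|/(2|v|^{1/2})$. So one eigenvalue $\zeta$ satisfies

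$$
\operatorname{Re}\zeta\ge1+\frac{\omega}{CR}-C\omega^2,
$$

with $C$ independent of $R$ and $\eta$. Since $\omega\le e^{-R}$, we can fix $R$ so that the right side exceeds one.

For all large $t$, the map $\mathcal R^1$ then has spectral radius greater than one for every $(\eta,\epsilon)$. Otherwise, take a sequence of exceptions with $t\to\infty$ along which the parameters and all factors converge. The limit contains the block just computed, which contradicts the continuity of the spectral radius.

Fix such a $t$. Since $(\eta,\epsilon)$ ranges over a compact set, the property persists in a neighborhood of $\mathcal W$. Let $\mathcal O$ consist of the invertible weights in this neighborhood. ∎

### C.3 Identifiability lemma

Identifiability of deep sigmoidal nets goes back to Fefferman (1994). The square case needed here has a short direct proof.

**Lemma 11.** *Let $\Psi$ and $\Psi'$ be nets of the form (1), each with $L\ge0$ hidden layers and invertible $4\times4$ weights. If $\Psi(x)=\Psi'(x+a)$ on a nonempty open set, then $a=0$ and the weights agree up to permutations of hidden neurons.*

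*Proof.* Such nets are injective analytic maps with nowhere vanishing Jacobian determinant. In particular, the identity holds on all of $\mathbb R^4$. We use induction on $L$, the case $L=0$ being clear.

Write $\Psi(x)=\Gamma(\sigma(W_1x))$ and $\Psi'(x)=\Gamma'(\sigma(W_1'x))$. Letting $x=tv$ with $t\to\infty$ gives
$$\Gamma(\mathbf 1_{W_1v>0})=\Gamma'(\mathbf 1_{W_1'v>0})$$
whenever $W_1v$ and $W_1'v$ have no zero entry. By injectivity, the rows of $W_1$ and $W_1'$ define the same four hyperplanes. After a permutation, $W_1'=\operatorname{diag}(r)W_1$ with all $r_j\ne0$.

Put $o=W_1'a$ and $\phi_j(h_j)=\sigma(r_j\sigma^{-1}(h_j)+o_j)$. On $(0,1)^4$ we have $\Gamma=\Gamma'\circ\phi$, and so

$$
\det D\Gamma(h)=\det D\Gamma'(\phi(h))\prod_j\phi_j'(h_j).
\tag{16}
$$

Both determinants are bounded away from zero and infinity on the cube. Since $|\phi_j'(h_j)|\asymp h_j^{|r_j|-1}$ as $h_j\to0$, we get $r_j=\pm1$. Thus $\phi_j$ is a fractional linear map.

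If $o_j\ne0$, then $\phi_j$ has a real pole. Continue (16) analytically in $h_j$ up to this pole, where $|\phi_j'|\asymp\phi_j^2\to\infty$. The determinant on the right is constant if $L=1$, and decays exponentially in $|\phi_j|$ if $L\ge2$. So the right side tends to infinity or to zero, while the left side has a finite nonzero limit. Hence $o=0$ and $a=0$.

Now $\phi(h)=\operatorname{diag}(r)(h+a')$, where $a_j'=0$ if $r_j=1$ and $a_j'=-1$ otherwise. The induction hypothesis, applied to $\Gamma$ and $\Gamma'\circ\operatorname{diag}(r)$, gives $a'=0$ and completes the proof. ∎

### C.4 Construction of the data

**Step 1: A teacher determined by finitely many inputs.** Choose $\mathcal W^\dagger\in\mathcal O$ and a finite input set $X'$ so that the derivative of $\mathcal W\mapsto\Phi(X',\mathcal W)$ at $\mathcal W^\dagger$ has the largest possible rank. This rank is locally constant, so the level set through $\mathcal W^\dagger$ is locally a connected manifold. By maximality, the derivative of $\Phi(x,\cdot)$ vanishes along this manifold for every input $x$. By Lemma 11 the manifold is a point. Thus the derivative is injective.

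Consequently, $\mathcal W^\dagger$ and its permuted copies are isolated among the weights with the same outputs on $X'$. Remove small open neighborhoods of these copies from the ball $\|\mathcal W\|\le\|\mathcal W^\dagger\|$. By Lemma 11 and compactness, finitely many inputs distinguish all remaining weights in the ball from $\mathcal W^\dagger$. Add them to $X'$.

The layer maps of $\mathcal W^\dagger$ are open. So we may enlarge $X'$ once more to make $V_0,\dots,V_{N-1}$ have rank four.

**Step 2: Repeating the saturated sample.** Let $X$ consist of $n_0$ copies of $x_0$ followed by $X'$, and put $Y=\Phi(X,\mathcal W^\dagger)$. Consider (15) at $\mathcal W^\dagger$. The numbers $\eta_1,\dots,\eta_{N-1}$ lie in $[\frac5{16},\frac9{16}]$ and do not depend on $n_0$.

All factors preserve the subspace in which the first $n_0$ columns are equal. Identify these columns isometrically with one column. The dimension is then independent of $n_0$, and the factors $Q_i$ are unchanged. In (8), the matrix $V_{i-1}$ is replaced by $\hat V=[\sqrt{n_0}\,h,\ V']$, where $h\ne0$ and $V'$ are the responses to $x_0$ and $X'$. The matrix

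$$
\Omega=\hat V^T(\delta I+\eta_i\hat V\hat V^T)^{-1}\hat V
$$

satisfies $0\preceq\Omega\preceq I/\eta_i$. The Sherman–Morrison formula gives

$$
\Omega_{11}=\frac{n_0a}{1+\eta_in_0a},\qquad a=h^T(\delta I+\eta_iV'V'^T)^{-1}h>0 .
$$

So $\Omega_{11}\to1/\eta_i$ as $n_0\to\infty$. Since $I/\eta_i-\Omega\succeq0$, the rest of the first row tends to zero.

Every subsequential limit of the restricted map $\mathcal R$ therefore has $\mathcal R^1$ as a direct summand. By Lemma 10 and compactness, we can fix $n_0$ so that $\mathcal R$ has spectral radius greater than one for all $\epsilon\in[0,1]$. The same then holds for $\mathcal J(\theta^\dagger,0,\epsilon,0)$, where $\theta^\dagger$ is the feasible point with weights $\mathcal W^\dagger$. By symmetry it also holds at the permuted copies.

**Step 3: Small weight decay.** Let $\lambda_k\to0$ and $\epsilon_k\in(0,1]$, and let $\mathcal W_k$ be a global minimizer for $\lambda_k$. Comparison with the teacher gives $F(\mathcal W_k)\le\frac{\lambda_k}2\|\mathcal W^\dagger\|^2$. Hence $\|\mathcal W_k\|\le\|\mathcal W^\dagger\|$, and the residuals tend to zero.

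By Step 1, along a subsequence $\mathcal W_k$ converges to a permuted copy of $\mathcal W^\dagger$, and $\epsilon_k$ converges. By (2), the multipliers tend to zero. At the limit, the responses have full row rank, the unregularized loss has a positive definite Hessian, and $\mathcal J$ has spectral radius greater than one.

These three conditions are open. So no sequence of exceptions with $\lambda_k\to0$ exists, and they hold at every global minimizer for all $\lambda$ below some $\lambda_0$ and all $\rho\ge1$. This proves (a). The global minimizers are nondegenerate and lie in a compact set, so there are finitely many. Lemma 9 now gives (b) and (c). ∎
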